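# Hereditary AGM Revision of Nested Beliefs by Finite Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a single multi-agent Kripke model should change when an agent learns something about the beliefs of others. For finite KD45 models over finitely many propositions, we prove that every choice of classical AGM operators, one per agent, extends to a private revision operator whose inputs may describe facts and other agents' beliefs to any depth. The operator satisfies all eight AGM postulates for beliefs of every degree. It is *hereditary*: when $a$ learns that $b$ believes $\psi$, the change that $a$ ascribes to $b$ is $b$'s own revision by $\psi$. Each revision is the update with a finite event model that depends only on the agent and the input. The extension of Dalal's operator moreover retains every nested belief that is not in syntactic conflict with the input. Finally, we show that heredity and this retention property each become incompatible with the AGM postulates when inputs may contain common belief.

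## 1 Introduction

An epistemic planner keeps the beliefs of all agents in one Kripke model and computes the effect of an action by updating that model with an event model (Baltag, Moss, and Solecki 1998; Bolander and Andersen 2011). Many of the beliefs that such a planner has to correct are nested. A robot may be wrong about where its user thinks a key is, or about what the user thinks the robot believes. When it finds out, it should correct this belief and keep what it believes about other matters and other people.

Thielscher and Son (2026) generalized the postulates of Alchourrón, Gärdenfors, and Makinson (1985), known as AGM, to this setting. Their inputs and postulates concern first-degree beliefs, and they leave higher-order beliefs, including common beliefs, for future work. Their operators also show where the difficulty lies. Full-meet revision discards all contingent first-degree beliefs whenever an agent is surprised. Their event model-based operators retain much more, but they revise world by world and, as we show in Section 4, violate Subexpansion.

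Other work covers parts of the problem. Aucher (2010) transfers the AGM theory to beliefs represented by sets of models. Caridroit et al. (2015) treat private revision of KD45 models by propositional inputs, and Caridroit et al. (2016) define revision from distances between such models. Aguilera-Ventura, Ben-Naim, and Herzig (2025) study minimal change in S5. Huang et al. (2017) revise nested formulas recursively, and establish success, consistency, and agreement with conjunction in the consistent case.

On the side of event models, van Ditmarsch and Kooi (2008) transform one given finite state into another, Hales (2013) synthesizes an action that achieves a goal whenever some informative action does, and Schlögl, Kuznets, and Cignarale (2024) synthesize updates with minimal side effects for a restricted class of goals. Baltag and Smets (2008) obtain revision by adding plausibility orders to states and actions, while Belardinelli and Zhang (2026) extend the update mechanism to obtain contraction. To our knowledge, no earlier operator combines all AGM postulates for nested inputs, minimal change at every level of nesting, and ordinary event model update.

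In this paper, *we show that these three requirements can be met together for private revision of finite KD45 models*. Every family of classical AGM operators extends to a hereditary AGM operator for inputs about facts and other agents' beliefs (Theorem 1). For Dalal's operator, the extension also satisfies a nested relevance postulate (Theorem 2). Each revision is performed by one finite event model that works in all states (Theorem 3), and planning with these revisions is decidable (Theorem 4). With common belief in the inputs, neither heredity nor relevance is compatible with AGM, whether or not event models are used (Theorem 5).

## 2 Background

**Dynamic Epistemic Reasoning.** Fix a finite set $\mathcal A$ of at least two agents and a finite, non-empty set $\mathcal P$ of propositions. Formulas are built from $\mathcal P$, $\top$ and $\bot$ with Boolean connectives and the operators $\mathbf B_i$ for $i\in\mathcal A$. We write $\hat{\mathbf B}_i$ for $\neg\mathbf B_i\neg$. The *depth* of a formula is its modal nesting depth.

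A *state* is a finite pointed Kripke model $(M,s)$, with $M=\langle W,\{R_i\}_{i\in\mathcal A},\pi\rangle$, whose relations are serial, transitive and Euclidean (KD45). Equivalently,

$$R_i(u)\neq\emptyset,\qquad w\in R_i(u)\ \Rightarrow\ R_i(w)=R_i(u). \tag{1}$$

Satisfiability and equivalence refer to states. The *belief set* $K_{(M,s)}$ consists of the formulas true at $s$. Its members of the form $\mathbf B_i\psi$ are the *beliefs of $i$*. For a valuation $v$ and a consistent set $\lambda$ of literals, $v[\lambda]$ makes $\lambda$ true and otherwise agrees with $v$.

An *event model* has a finite set of events, relations $E_i$ on them, and a designated event $z_0$ with precondition $\top$. Each event $z$ has a formula $pre(z)$ and a consistent set of literals $post(z)$. The *update* of $(M,s)$ has the worlds $(u,z)$ with $(M,u)\models pre(z)$, valuations $\pi(u)[post(z)]$, and designated world $(s,z_0)$. There is an $i$-edge from $(u,z)$ to $(u',z')$ iff $u'\in R_i(u)$ and $z'\in E_i(z)$.

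**Classical Belief Revision.** Identify a consistent propositional belief set with its set $V$ of valuations. An operator $\circ$ satisfies the AGM postulates iff for each $V$ there is a ranking $\rho_V:2^{\mathcal P}\to\mathbb N$, zero exactly on $V$, such that $V\circ\varphi$ consists of the $\rho_V$-minimal models of $\varphi$ (Katsuno and Mendelzon 1991).

We describe $\circ$ by a *price* $h(V,v,v')\in\mathbb N$ that is zero iff $v=v'$. The set $V\circ\varphi$ consists of the second components of the cheapest pairs $(v,v')$ with $v\in V$ and $v'\models\varphi$. Every AGM operator has such a description: take $h=1+\rho_V(v')$ for $v\ne v'$. For the operator of Dalal (1988) we always take $h$ to be the Hamming distance between $v$ and $v'$.

## 3 Revising Nested Beliefs: Basic Concepts

**Revision.** A formula is *$a$-objective* if it is a Boolean combination of propositions and formulas $\mathbf B_b\psi$ with $b\neq a$. Here $\psi$ is arbitrary and may mention $a$. We revise by $\mathbf B_a\varphi$ for $a$-objective $\varphi$. Some such restriction is needed, since $p\wedge\neg\mathbf B_ap$ is satisfiable but cannot be believed by $a$.

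An *operator* assigns a state $(M,s)*\mathbf B_a\varphi$ to every state and every satisfiable $a$-objective $\varphi$. We write $K*\mathbf B_a\varphi$ for its belief set. The operator is *private* if it changes neither the true valuation nor the beliefs of agents other than $a$.

**Subset relation and expansion.** We write $K\sqsubseteq K'$ if every formula $\mathbf B_i\psi\in K$, of any depth, is in $K'$.

The *expansion* $(M,s)+\mathbf B_a\varphi$ adds to $M$ a new designated copy of $s$ and a copy of each $\varphi$-world in $R_a(s)$. The new worlds keep the valuations of their originals and their successors for all $b\neq a$. Their $a$-successors are the copied $\varphi$-worlds. If there are none, then $a$ believes everything, and the other agents still keep their beliefs. For unsatisfiable $\varphi$, revision is expansion by convention.

**Normal form.** The *$i$-formulas* are built with $\wedge$ and $\vee$ from $\top$, $\bot$, literals, and formulas $\mathbf B_j\chi$ and $\hat{\mathbf B}_j\chi$, where $j\ne i$ and $\chi$ is a $j$-formula. By (1), a formula $\mathbf B_j\eta$ has the same truth value at $u$ and throughout $R_j(u)$. It can therefore be moved out of a directly enclosing $\mathbf B_j$ by a case distinction. Hence every $i$-objective formula is equivalent to an $i$-formula of no greater depth (Hales, French, and Davies 2012).

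**Views and outlooks.** The *$i$-view* of a world is the set of $i$-objective formulas true there. An *$i$-outlook* is a finite, non-empty set of $i$-views. The *outlook of $i$ at $u$* is the set of $i$-views of the worlds in $R_i(u)$.

**Lemma 1.**

(a) *The outlook of $i$ at a world determines the beliefs of $i$ there, and conversely.*

(b) *Any valuation, together with any choice of one outlook $T_j$ per agent $j$, is realized at the designated world of some state.*

*Proof.* (a) By the normal form, $\mathbf B_i\psi$ is equivalent to a Boolean combination of formulas $\mathbf B_i\chi$ with $i$-formulas $\chi$, and the outlook decides these. Conversely, if a view $y$ is not in an outlook $T$, then by finiteness some $i$-objective formula is true throughout $T$ and false in $y$.

(b) Take a disjoint union of models that contains, for each $j$ and $y\in T_j$, a world with $j$-view $y$. Add a copy of each such world, with the same valuation and the same successors for all agents other than $j$. Add a root with the given valuation. Let the copies made for $T_j$ be the $j$-successors of the root and of each of these copies. Then (1) holds, and each copy has the $j$-view of its original. ∎

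An $i$-view $x$ can thus be identified with a valuation $x_0$ and outlooks $x_j$ for $j\ne i$, and these components can be chosen freely. Likewise, a belief set is determined by the true valuation and the outlooks of all agents.

**Conditions and terms.** A *$j$-condition* is a pair $(\chi,\Psi)$ of a $j$-formula and a finite set of $j$-formulas. It stands for $\mathbf B_j\chi\wedge\bigwedge_{\psi\in\Psi}\hat{\mathbf B}_j\psi$. An outlook satisfies it if all its views satisfy $\chi$ and each $\psi\in\Psi$ holds in one of them.

A *term* is the conjunction of a set $\alpha$ of literals and one $j$-condition for each $j\ne i$. The *vacuous* condition $(\top,\emptyset)$ is omitted when a term is read as a formula. Distributing $\wedge$ over $\vee$ at the top level and merging the $\mathbf B_j$-conjuncts turns an $i$-formula $\chi$ into a disjunction of terms, the *terms of $\chi$*.

**Types.** The *$k$-type* of an $i$-view is defined by

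$$x|_0=x_0,\qquad x|_{k+1}=\big(x_0,(x_j|_k)_{j\neq i}\big),\qquad\text{where } T|_k=\{y|_k : y\in T\}.$$

There are finitely many $k$-types, and they can be listed. As usual (Fine 1975), we identify each with the term that defines it. A $0$-type has vacuous conditions. A $(k+1)$-type with components $\Gamma_j$ has the conditions $(\bigvee\Gamma_j,\Gamma_j)$. An $i$-formula of depth at most $k$ is equivalent to the disjunction of the $k$-types that entail it.

## 4 Generalizing the Postulates to Nested Beliefs

**AGM postulates.** For all $a$-objective $\varphi$ and $\psi$ we require:

- *Closure:* $K*\mathbf B_a\varphi$ is deductively closed.
- *Success:* $\mathbf B_a\varphi\in K*\mathbf B_a\varphi$.
- *Inclusion:* $K*\mathbf B_a\varphi\sqsubseteq K+\mathbf B_a\varphi$.
- *Vacuity:* if $\mathbf B_a\neg\varphi\notin K$, then $K+\mathbf B_a\varphi\sqsubseteq K*\mathbf B_a\varphi$.
- *Consistency:* if $\varphi$ is satisfiable, then $\mathbf B_i\bot\notin K*\mathbf B_a\varphi$ for all $i$.
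- *Extensionality:* if $\varphi$ and $\psi$ are equivalent, then $K*\mathbf B_a\varphi=K*\mathbf B_a\psi$.
- *Superexpansion:* $K*\mathbf B_a(\varphi\wedge\psi)\sqsubseteq(K*\mathbf B_a\varphi)+\mathbf B_a\psi$.
- *Subexpansion:* if $\mathbf B_a\neg\psi\notin K*\mathbf B_a\varphi$, then $(K*\mathbf B_a\varphi)+\mathbf B_a\psi\sqsubseteq K*\mathbf B_a(\varphi\wedge\psi)$.

For propositional inputs, our expansion has the same first-degree beliefs as that of Thielscher and Son (2026). The list therefore extends their postulates to inputs and beliefs of every degree.

Subexpansion rules out revising each world separately. Suppose that $a$ considers the valuations $\{\neg p,q,r\}$ and $\{\neg p,\neg q,\neg r\}$ possible. Setting $p$ in both and then expanding by $q$ yields $\mathbf B_ar$, whereas setting $p\wedge q$ in both does not. The operators $*_{\rm ev}$ and $*_{\rm rb}$ of Thielscher and Son behave in this way, so Theorems 3 and 5 of their paper do not hold as stated.

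The AGM postulates still allow a surprised agent to forget everything. We add two postulates on minimal change.

**Heredity.** An agent who learns what others believe should leave the facts alone and ascribe to each of the others a revision by the same operator. Let $\varphi=\bigwedge_{b\neq a}\mathbf B_b\psi_b$, where each $\psi_b$ is $b$-objective and satisfiable (possibly $\top$). Let $(M',s')=(M,s)*\mathbf B_a\varphi$.

> For every $u'\in R'_a(s')$ there is $u\in R_a(s)$ such that $\pi'(u')=\pi(u)$ and each $b\ne a$ has the same beliefs in $(M',u')$ as in $(M,u)*\mathbf B_b\psi_b$.

The postulate applies again to $b$'s revision. It thus carries the AGM postulates down through the levels of an input such as $\mathbf B_a\mathbf B_b\mathbf B_c\psi$.

**Relevance.** The *path* of an occurrence of a subformula is the sequence of agents whose modalities enclose it. In an $i$-formula, a literal counts as one occurrence, so $p$ does not occur in $\neg p$. We say that $\psi$ *conflicts* with $\varphi$ if at some path

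1. a literal occurs in $\varphi$ and its complement occurs in $\psi$, or
2. for some $j$, a formula $\mathbf B_j\chi$ occurs in $\varphi$ and a formula $\hat{\mathbf B}_j\chi'$ occurs in $\psi$.

> If $\varphi$ and $\psi$ are $a$-formulas, $\psi$ does not conflict with $\varphi$, and $\mathbf B_a\psi\in K$, then $\mathbf B_a\psi\in K*\mathbf B_a\varphi$.

This adapts the idea of Parikh (1999) to nested beliefs. When $a$ learns $\mathbf B_bp$, she keeps any belief in $\neg p$, $\mathbf B_bq$, $\mathbf B_c\neg p$ or $\mathbf B_b\mathbf B_c\neg p$. The second kind of conflict reflects that $b$ may lose possibilities by learning $p$.

## 5 A Hereditary Belief Revision Operator

Fix a classical AGM operator $\circ_i$ with price $h_i$ for each agent $i$. We rank the ways of changing a view and select the best ones that achieve the input. Ranking actions and ranking outcomes are familiar ideas (Baltag and Smets 2008; Hansson 2014). The problem is to find a ranking that meets two opposing demands.

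Heredity forces $a$ to strictly prefer an outcome in which $b$ keeps a set of possibilities to one in which $b$ keeps a proper subset, however deep the difference lies. Counting possibilities would achieve this. But a finite event model cannot count views that agree up to the depth of its preconditions. We therefore weigh possibilities along the tree of their types.

**Weights.** Let $T$ be an outlook. Divide a total weight of $1$ equally among the types in $T|_0$. Then divide the weight of each type in $T|_k$ equally among its refinements in $T|_{k+1}$. For large $k$ the views in $T$ have distinct $k$-types, so this assigns a weight $\mu_T(y)$ to every $y\in T$. By construction:

- (W1) Every view in $T$ has positive weight.
- (W2) The total weight of the views of a given $k$-type is computable from that type and $T|_k$.

**Patches.** Inputs such as $\hat{\mathbf B}_bp$ may require new possibilities. We create them by overwriting old ones. An *$i$-patch* is a finite tree $e=(\lambda,(L_j)_{j\neq i})$, where $\lambda$ is a consistent set of literals and $L_j$ is a finite, possibly empty list of $j$-patches. For a list $L$, put $L(T)=\{f(y): f\in L,\ y\in T\}$. The view $e(x)$ has valuation $x_0[\lambda]$. Its $j$-component is $L_j(x_j)$ if $L_j$ is non-empty, and $x_j$ otherwise.

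The nodes of a patch have paths in the same way as subformulas. The *size* of a list is its total number of nodes and literals. For each agent, number the lists in order of non-decreasing size and let $\#L$ be the number of $L$. The empty list has number $0$.

**Lemma 2.** *Let $e$ be an $i$-patch and $\theta$ an $i$-formula.*

(a) *The type $e(x)|_k$ is computable from $e$ and $x|_k$.*

(b) *If $\theta$ is satisfiable, then some patch $f$ has $f(x)\models\theta$ for all $x$.*

(c) *Let $e^-$ result from $e$ by erasing literals, none of which occurs at the same path in $\theta$. If $e(x)\models\theta$, then $e^-(x)\models\theta$.*

(d) *Suppose that no literal of $e$ has its complement at the same path in $\theta$. If $x\models\theta$, then $e(x)\models\theta$.*

*Proof.* Part (a) is an induction on $k$.

For (b), use induction on the depth of $\theta$. Choose a satisfiable term of $\theta$ and let $\lambda$ be its set of literals. If its $j$-condition $(\chi,\Psi)$ is vacuous, let $L_j$ be empty. Otherwise let $L_j$ list a patch for $\chi$ and a patch for each $\chi\wedge\psi$ with $\psi\in\Psi$.

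Parts (c) and (d) are inductions on $\theta$. In (c), a literal of $\theta$ that is true in $e(x)$ either belongs to $\lambda$ and is not erased, or is true in $x$ and untouched by $\lambda$. In (d), a literal of $\theta$ is never overwritten by its complement. For a modality of agent $j$, nothing changes if $L_j$ is empty. Otherwise, for all $f\in L_j$ and $y\in x_j$, apply the hypothesis to $f(y)$ and $f^-(y)$ in (c), and to $y$ and $f(y)$ in (d). ∎

**Changes and steps.** A *change* leads from a source view to a target view, and a *step* leads from an outlook to an outlook. We define both by simultaneous induction.

- For each $i$-view $x$, the *trivial change* $1_x$ has source and target $x$. Its *rank* in any outlook containing $x$ is $0$.

- A *step on* a $j$-outlook $T$ is a pair $(D,L)$. Here $L$ is a list of $j$-patches, and $D$ is a finite, non-empty set of changes with sources in $T$, all of the same rank $r$ in $T$. Its *result* consists of the targets of $D$ together with $L(T)$. Its *cost* is
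$$(r,\,-m,\,\#L),\qquad\text{where } m=\sum_{c\in D}\mu_T(\mathrm{source}(c)).$$

- A *non-trivial change* with source $x$, an $i$-view, consists of a valuation $v$ and one step on $x_j$ for each $j\neq i$. Its target has valuation $v$ and has the results of these steps as components. If the steps have costs $\kappa_j$, its rank in an outlook $S\ni x$ is
$$\big(h_i(S|_0,x_0,v),\ (\kappa_j)_{j\neq i}\big).$$

Rank $0$ is least. Tuples are compared lexicographically, with the agents in a fixed order. By induction on nesting, this linearly orders the ranks, and the costs, of each agent.

**The operator.** Consider the changes whose source is in $S$ and whose target satisfies $\chi$. Let $\mathrm{Opt}(S,\chi)$ be the set of those of least rank in $S$, and let $S*\chi$ be the set of their targets.

Define $(M,s)*_{\rm h}\mathbf B_a\varphi$ by replacing the outlook $S$ of $a$ with $S*\varphi$, keeping the true valuation and all other outlooks. The next lemma shows that $S*\varphi$ is an outlook. By Lemma 1, such a state then exists and its belief set is unique.

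**Lemma 3.** *Let $S$ be an $i$-outlook and $\chi$ a satisfiable $i$-formula of depth at most $k$.*

(a) *For $x\in S$ and a $k$-type $\tau$, exactly one change $c(x,\tau)$ from $x$ to a view of type $\tau$ has least rank. It is $1_x$ if $x|_k=\tau$. Otherwise it consists of the valuation of $\tau$ and the best steps, as in (c), for the conditions of $\tau$.*

(b) *$\mathrm{Opt}(S,\chi)$ is finite and non-empty. It consists of the changes of least rank among the $c(x,\tau)$ with $x\in S$ and $\tau\models\chi$.*

(c) *For each satisfiable condition $(\chi,\Psi)$, exactly one step on $S$ has least cost among those whose result satisfies it. This **best step** is $(\mathrm{Opt}(S,\chi),L)$, where $L$ is the first list for which the result satisfies the condition.*

(d) *Let $c\in\mathrm{Opt}(S,\chi)$ be non-trivial, and let its target satisfy a term $t$ of $\chi$. Then $c$ uses the best steps for the conditions of $t$, and its valuation has least price among those that satisfy the literals of $t$.*

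*Proof.* We first derive (c) from the assumption that $\mathrm{Opt}(S,\chi)$ is finite and non-empty. A suitable list exists by Lemma 2(b), applied to each $\chi\wedge\psi$ with $\psi\in\Psi$. Let $(D,L')$ be any step whose result satisfies the condition. The targets of $D$ satisfy $\chi$, so the rank of $D$ is at least that of $\mathrm{Opt}(S,\chi)$. If the ranks agree, then $D\subseteq\mathrm{Opt}(S,\chi)$, and by (W1) a proper subset has smaller $m$. If the sets agree too, then $\#L'\geq\#L$, with equality only for $L'=L$.

In particular, (c) holds for $\chi=\top$, since $\mathrm{Opt}(S,\top)=\{1_x:x\in S\}$.

We now prove (a) and (b), and with them (c), by induction on $k$ for all agents at once. If $x|_k=\tau$, then $1_x$ is the only change from $x$ of rank $0$. Otherwise every change from $x$ into $\tau$ is non-trivial. Its valuation is fixed by $\tau$, and its steps can be chosen independently. The conditions of $\tau$ are vacuous or involve formulas of depth less than $k$, so each has a unique best step. This proves (a). Part (b) follows because there are finitely many pairs $(x,\tau)$.

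If (d) failed, replacing a step or the valuation of $c$ would give a change of lower rank whose target satisfies $t$, and hence $\chi$. ∎

As an example, let $a$ consider two views $x$ and $x'$ possible. The outlook $x_b$ has two views, with valuations $\{p,q\}$ and $\{\neg p,\neg q\}$, while $x'_b$ has only $\neg p$-views. For the input $\mathbf B_a\mathbf B_bp$, the best step on $x_b$ drops one view and costs $(0,-\tfrac12,0)$. The best step on $x'_b$ needs a non-trivial change and costs more. So $a$ discards $x'$ and concludes $\mathbf B_b(p\wedge q)$. The cost would be the same if $x_b$ had a hundred views with valuation $\{\neg p,\neg q\}$.

**Theorem 1.** *For any classical AGM operators $(\circ_i)_{i\in\mathcal A}$, the operator $*_{\rm h}$ on finite KD45 states is private and satisfies Heredity and all AGM postulates of Section 4. For satisfiable propositional $\varphi$, it changes the set of valuations that $a$ considers possible from $V$ to $V\circ_a\varphi$.*

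*Proof.* Privacy, Closure, Success, Consistency and Extensionality follow from the definition and Lemma 3(b).

*(Superexpansion, Subexpansion)* Suppose that some view in $S*\varphi$ satisfies $\psi$. Then the least rank of a change into $\varphi$ is attained by a change into $\varphi\wedge\psi$. Therefore

$$S*(\varphi\wedge\psi)=\{y\in S*\varphi : y\models\psi\}.$$

The right-hand side is the outlook of $a$ after expansion by $\mathbf B_a\psi$, so the two belief sets are equal.

If there is no such view, or $\varphi$ is unsatisfiable, the premise of Subexpansion fails. Superexpansion holds because $a$ believes everything after the expansion, while the other agents have their original beliefs on both sides.

*(Inclusion, Vacuity)* Since $S*\top=S$, these are the previous two postulates with $\top$ as first input.

*(Heredity)* Let $c\in\mathrm{Opt}(S,\bigwedge_{b\ne a}\mathbf B_b\psi_b)$ have source $x$. It suffices to show that its target has valuation $x_0$ and components $x_b*\psi_b$. If $c$ is trivial, all views in $x_b$ satisfy $\psi_b$, so $x_b*\psi_b=x_b$. Otherwise apply Lemma 3(d). The only valuation of price zero is $x_0$, and the best step for $(\psi_b,\emptyset)$ is $\mathrm{Opt}(x_b,\psi_b)$ with the empty list.

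*(Propositional inputs)* Apply Lemma 3 with $k=0$. The change $c(x,\tau)$ has rank $0$ if $\tau=x_0$. Otherwise its rank begins with $h_a(V,x_0,\tau)$, and all its steps cost $(0,-1,0)$. So the optimal changes correspond to the cheapest pairs of valuations. ∎

**Theorem 2.** *If every $\circ_i$ is Dalal's operator, then $*_{\rm h}$ also satisfies Relevance.*

*Proof.* We show the following by induction on $\psi$, for all $i$, $S$ and satisfiable $i$-formulas $\chi$. If the $i$-formula $\psi$ does not conflict with $\chi$ and holds in the source $x$ of some $c\in\mathrm{Opt}(S,\chi)$, then it holds in the target.

We may assume that $c$ is non-trivial. Its target satisfies a term of $\chi$, with literals $\alpha$ and conditions $(\chi_j,\Psi_j)$. By Lemma 3(d), its valuation is $x_0[\alpha]$ and its steps are the best steps $(\mathrm{Opt}(x_j,\chi_j),L_j)$.

Every literal at a path $\omega$ in $L_j$ occurs at $\omega$ in $\chi_j$ or in a member of $\Psi_j$. Otherwise erasing it would, by Lemma 2(c), give a smaller list that is still suitable. Hence the literal occurs in $\chi$ at the path $j\omega$.

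Constants, conjunctions and disjunctions are immediate. Three cases remain.

1. $\psi$ is a literal. Its complement is not in $\alpha$, so it stays true.
2. $\psi=\mathbf B_j\psi'$. All views in $x_j$ satisfy $\psi'$, which does not conflict with $\chi_j$. The views in $x_j*\chi_j$ satisfy $\psi'$ by the induction hypothesis, and those in $L_j(x_j)$ do so by Lemma 2(d).
3. $\psi=\hat{\mathbf B}_j\psi'$. Then $\chi$ has no top-level occurrence of $\mathbf B_j$, so $\chi_j=\top$. The new component contains $x_j*\top=x_j$, and with it the old witness. ∎

## 6 Event Model-Based Revision of Nested Beliefs

The ranking covers changes of unbounded depth. The optimal changes for a given input, however, can be identified from a bounded part of the state.

**Lemma 4.** *Let $\upsilon$ and $\tau$ be $k$-types and let $x|_k=\upsilon$.*

(a) *If $\upsilon\ne\tau$, the costs and lists of the steps of $c(x,\tau)$ are computable from $\upsilon$ and $\tau$ alone.*

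(b) *The rank of $c(x,\tau)$ in an outlook $S\ni x$ is computable from $\upsilon$, $\tau$ and $S|_k$. For satisfiable $\chi$ of depth at most $k$, the same data and $\chi$ decide whether $c(x,\tau)\in\mathrm{Opt}(S,\chi)$.*

*Proof.* For each $k$, part (b) follows from (a), the definition of rank, and Lemma 3(b). We prove (a) by induction on $k$. For $k=0$, every step has the empty list and cost $(0,-1,0)$.

Let $k>0$. Consider the best step $(D,L)$ on $T=x_j$ for the condition $(\bigvee\Gamma,\Gamma)$ of $\tau$. The type $\upsilon$ gives $T|_{k-1}$. By (b) for $k-1$, we can compute the rank $r$ of $D$ and the set $Q$ of pairs $(y|_{k-1},\tau')$ with $y\in T$ and $c(y,\tau')\in D$. Moreover,

$$D=\{c(y,\tau') : y\in T,\ (y|_{k-1},\tau')\in Q\}.$$

Different pairs $(y,\tau')$ give different changes, because the sources or the types of the targets differ. Therefore

$$m=\sum_{(\upsilon',\tau')\in Q}\ \ \sum_{y\in T,\ y|_{k-1}=\upsilon'}\mu_T(y),$$

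which is computable by (W2).

The $(k-1)$-types of the targets of $D$ are the second components of $Q$. For any list $L'$, the $(k-1)$-types of $L'(T)$ are computable by Lemma 2(a). We find $L$ by testing the lists in order until these two sets of types have union $\Gamma$. The search ends by Lemma 3(c). ∎

**Theorem 3.** *Fix any classical AGM operators. From an agent $a$ and a satisfiable $a$-objective formula $\varphi$ one can compute a finite event model whose update of every finite KD45 state $(M,s)$ is a KD45 state with the belief set of $(M,s)*_{\rm h}\mathbf B_a\varphi$.*

*Proof.* An *$i$-block* is a set of events each of which has exactly this set as its $E_i$-successors. Let $\epsilon$ be an event with precondition $\top$, no effect, and itself as only successor for every agent. We construct further $i$-blocks from fresh events.

*Blocks for lists.* For the empty list, $Z_i(L)=\{\epsilon\}$. Otherwise $Z_i(L)$ has one event for each patch $(\lambda,(L_j)_{j\neq i})$ in $L$. This event has precondition $\top$, postcondition $\lambda$, and $E_j$-successors $Z_j(L_j)$.

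*Blocks for steps.* Let $\chi$ be a satisfiable $i$-formula of depth $k$. The block $Z_i(\chi,L)$ has one event for each patch in $L$, defined as above. It also has an event $z_{\upsilon\tau}$ for each pair of $k$-types with $\tau\models\chi$, defined as follows.

- Its precondition is
$$\upsilon\wedge\bigvee_\Gamma\Big(\mathbf B_i\bigvee\Gamma\ \wedge\bigwedge_{\beta\in\Gamma}\hat{\mathbf B}_i\beta\Big).$$
Here $\Gamma$ ranges over the sets of $k$-types containing $\upsilon$ for which $c(x,\tau)\in\mathrm{Opt}(S,\chi)$ whenever $x\in S$, $x|_k=\upsilon$ and $S|_k=\Gamma$. Lemma 4(b) computes these sets.
- Its postcondition sets the valuation of $\tau$.
- For $j\neq i$, its $E_j$-successors are $\{\epsilon\}$ if $k=0$ or $\upsilon=\tau$. Otherwise they are $Z_j(\chi_j,L_j)$, where $(\chi_j,\Psi_j)$ is the $j$-condition of $\tau$ and $L_j$ is the list from Lemma 4(a).

The recursion terminates, since each call lowers the depth of the formula or passes to a proper part of a patch. Finally, put $\varphi$ in normal form. The designated event has precondition $\top$ and no effect. Its $E_a$-successors are $Z_a(\varphi,L)$ with $L$ empty, and its only successor for any other agent is $\epsilon$.

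Let $u$ be a world of $M$, let $S$ be the outlook of $i$ at $u$, and let $w\in R_i(u)$ have $i$-view $x$. By (1), the outlook of $i$ at $w$ is also $S$. Hence

$$(M,w)\models pre(z_{\upsilon\tau})\quad\text{iff}\quad x|_k=\upsilon\ \text{ and }\ c(x,\tau)\in\mathrm{Opt}(S,\chi). \tag{2}$$

By (2) and Lemma 3(b), every $i$-block has an event that is applicable somewhere in $R_i(u)$. The $E_i$-successors of every event form an $i$-block. So the update satisfies (1).

We claim that the outlook of $i$ at a world $(u,z)$ of the update is

- $S$, if $E_i(z)=\{\epsilon\}$;
- $L(S)$, if $E_i(z)=Z_i(L)$ with $L$ non-empty;
- $(S*\chi)\cup L(S)$, if $E_i(z)=Z_i(\chi,L)$.

The first case holds because the worlds $(w,\epsilon)$ form a copy of $M$. The others follow by induction along the construction. By the hypothesis and Lemma 1(a), pairing $w$ with the event for a patch $e$ gives a world with $i$-view $e(x)$. By the hypothesis and Lemma 3(a,c), the world $(w,z_{\upsilon\tau})$ has the target of $c(x,\tau)$ as its $i$-view. By (2), exactly the optimal changes occur.

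Applying the claim at the designated world proves the theorem. ∎

The event model just constructed lists all types and has non-elementary size. For Dalal's operator, the revised state is much smaller once bisimilar worlds are merged. Moreover, although plan existence is undecidable for event models in general (Bolander and Andersen 2011), it is decidable for these.

**Theorem 4.**

(a) *If every $\circ_i$ is Dalal's operator and $\varphi$ is a satisfiable $a$-formula of length at most $n$, where $n\geq2$, then $(M,s)*_{\rm h}\mathbf B_a\varphi$ can be represented with $|\mathcal A|\,|W|^2\,n^{O(n)}$ worlds.*

(b) *For any classical AGM operators, plan existence is decidable for finite sets of actions of two kinds: revisions by $*_{\rm h}$ with satisfiable inputs, and event models with propositional preconditions that preserve KD45 whenever executable. Goals and executability conditions may be arbitrary formulas.*

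*Proof.* (a) A finite family of outlooks that contains all components of its views yields a model. Its worlds are the pairs $(x,T)$ with $x\in T$, with valuation $x_0$. If $T$ is an $i$-outlook, the $i$-successors of $(x,T)$ are the pairs over $T$, and its $j$-successors are the pairs over $x_j$. By induction on formulas, $(x,T)$ has $i$-view $x$. After adding a root, it suffices to count the pairs in a suitable family.

Consider the conditions formed from a set of modal subformula occurrences of $\mathbf B_a\varphi$ with the same path and agent. There are at most $2^{n+1}$ of them. Take

1. the outlooks occurring in $M$;
2. the results of best steps on these outlooks, for the satisfiable conditions of this form; and
3. the outlooks $L'(T)$, where $T$ occurs in $M$ and $L'$ is a non-empty list inside a patch of one of these steps.

By Lemma 3(d), this family contains all components of its views. It also contains the new outlook of $a$.

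For each agent, the outlooks in $M$ have total size at most $|W|$ by (1). With Hamming prices, a non-trivial optimal change is determined by its source and one of at most $2^n$ terms. The patches from Lemma 2(b) have height at most $n$, with at most $2n$ children and $n$ literals per node. So the list of each best step has size $n^{O(n)}$. The three groups thus contribute at most $|\mathcal A||W|$, $|W|\,n^{O(n)}$ and $|W|^2n^{O(n)}$ pairs.

(b) Let $\chi$ have depth at most $k$ and let $N\geq k$. We show by induction on $k$ that $S|_N$ determines $(S*\chi)|_N$. By Lemma 4, the $k$-types determine which changes $c(x,\tau)$ are optimal and which lists they use. The target of such a change either has the components of $x$, or has components $(x_j*\chi_j)\cup L_j(x_j)$ with $\chi_j$ of smaller depth. The hypothesis and Lemma 2(a) apply to these.

By the normal form, two states agree on all formulas of depth at most $N+1$ iff their true valuations and the $N$-types in their outlooks agree. So revisions preserve this equivalence. Event models with propositional preconditions preserve it as well (Yu, Wen, and Liu 2013). Choose $N$ at least the depth of all formulas in the planning task. A search that keeps one state per equivalence class is then finite and complete. ∎

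## 7 Revision by Common Beliefs

We now add formulas $\mathbf C\psi$, true at a world iff $\psi$ holds at every world reachable in one or more steps. Objective formulas are defined as before, with $\mathbf C$ permitted inside the modalities $\mathbf B_b$.

For Relevance, the input may have additional leaves $\mathbf C\eta$ and $\neg\mathbf C\eta$. We let such a leaf conflict with every formula that has any occurrence at its path. Thus no belief that reaches the scope of $\mathbf C$ is protected.

The AGM postulates alone remain satisfiable. Fix an enumeration of all states. Expand when this is consistent, and otherwise let $a$ adopt the view of the first state that satisfies the input. Neither of our minimal change postulates can be added.

**Theorem 5.** *Suppose that there are at least two agents and that inputs may contain $\mathbf C$.*

(a) *No operator on finite KD45 states satisfies the AGM postulates and Relevance, even for inputs in which $\mathbf C$ is never nested.*

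(b) *If $\mathbf C$ may be nested, no such operator satisfies Success, Extensionality and Heredity.*

*Proof.* Let $(M_0,s)$ be a one-world state in which $p$ is true, with belief set $K$. Put

$$\Box_i^0\chi=\chi,\qquad \Box_i^{m+1}\chi=\bigwedge_{j\neq i}\mathbf B_j\Box_j^m\chi,$$

and define $\Diamond_i^m$ dually. The worlds at *level $m$* below a world are those reached by a path of length $m$ whose first agent is not $a$ and whose consecutive agents differ. Thus $\Box^m_a\chi$ says that $\chi$ holds throughout level $m$.

By (1), a step from a world at level $l\geq1$ leads to level $l$ or $l+1$, and each such world is its own successor. So for $m\geq1$, the worlds reachable from level $m$ are exactly those at levels at least $m$.

(a) Define

$$\eta=p\vee\bigwedge_{j\in\mathcal A}\mathbf B_j\neg p,\qquad \varphi_m=\Box_a^m\mathbf C\eta\ \wedge\ \Diamond_a^m\neg\mathbf Cp\qquad(m\geq1).$$

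The formula $\varphi_m$ says that, from level $m$ on, $p$ fails somewhere and every failure is inherited by all successors. All $\varphi_m$ hold in a one-world state with $\neg p$.

Choose a world $w$ that $a$ considers possible in $(M_0,s)*\mathbf B_a\varphi_1$. By Success, $p$ fails at some level $l\geq1$ below $w$. By $\eta$ and seriality, it also fails at level $m=l+1$. So $w$ satisfies $\varphi_m$ but not $\Box^l_ap$, which gives

$$\mathbf B_a\Box^l_ap\ \notin\ (K*\mathbf B_a\varphi_1)+\mathbf B_a\varphi_m. \tag{3}$$

On the other hand, no formula $\Box_a^dp$ with $d<m$ conflicts with $\varphi_m$. By Relevance, $a$ still believes all of them after revision by $\mathbf B_a\varphi_m$. Since $p$ implies $\eta$, they entail $\varphi_1$ together with $\varphi_m$. Hence $a$ then consistently believes $\varphi_1\wedge\Box_a^lp$. Subexpansion gives

$$\mathbf B_a\Box^l_ap\in K*\mathbf B_a(\varphi_m\wedge\varphi_1).$$

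By Extensionality and Superexpansion, this contradicts (3).

(b) Let $\theta=\mathbf C\neg\mathbf Cp$ and $\theta_i=\bigwedge_{j\neq i}\mathbf B_j\theta$. These formulas hold in a one-world state with $\neg p$. If a world satisfies $\theta$, then so do its successors, and it reaches a $\neg p$-world.

We claim that $\mathbf B_i\theta$ and $\mathbf B_i\theta_i$ are equivalent. The first implies the second because $\theta$ passes to successors. Conversely, let $\mathbf B_i\theta_i$ hold at $u$, and let $w$ be reachable from $R_i(u)$. If $w\in R_i(u)$, then $w$ has a successor that satisfies $\theta$. Otherwise a path to $w$ passes through a $j$-successor of a world in $R_i(u)$ with $j\ne i$, so $w$ itself satisfies $\theta$. In both cases $\neg\mathbf Cp$ holds at $w$. Hence $\mathbf B_i\theta$ holds at $u$.

It follows that $\theta_i$ is equivalent to $\bigwedge_{j\neq i}\mathbf B_j\theta_j$. Put $K_i=K*\mathbf B_i\theta_i$. By Extensionality, $K_i$ is the belief set of the state $(M_0,s)*\mathbf B_i\bigwedge_{j\neq i}\mathbf B_j\theta_j$. By Heredity, at every world that $i$ considers possible in this state, $p$ holds and each $j\neq i$ has the beliefs that she has in $K_j$.

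Induction on $m$ now gives $\mathbf B_i\Box_i^mp\in K_i$ for all $i$ and $m$. So no world that $a$ considers possible after her revision reaches a $\neg p$-world. This contradicts $\mathbf B_a\theta_a\in K_a$. ∎

Both arguments exhibit an input whose required change can always be postponed to a deeper level. An input without $\mathbf C$ bounds this postponement by its depth.

## 8 Discussion and Outlook

We showed that a single finite KD45 model and ordinary event models suffice for private AGM revision of nested beliefs. Each agent may use any classical AGM operator for facts, and the revisions that agents ascribe to each other obey the same postulates as their own. Unlike in the approach of Baltag and Smets (2008), the state carries no plausibility order. The ranking of changes is compiled into preconditions, which have access to an agent's outlook through introspection.

Our results concern the one-shot postulates. The operator can be applied repeatedly, but we make no claim about the postulates for iterated revision. It depends only on the belief set, which is a known obstacle to those postulates (Freund and Lehmann 1994). The order of the agents and the numbering of equally large lists are arbitrary tie-breaking choices, and the theorems hold for all of them. We have not tried to minimize the event models, and finding ones of elementary size is the main step towards an implementation.

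Theorem 5 limits the treatment of announcements as revisions by common belief formulas. Two cases remain open. Part (a) uses both positive and negative occurrences of $\mathbf C$, so an operator may still exist for inputs in which common belief is only asserted. Part (b) uses nesting, and we do not know whether Heredity alone can be realized by event models when $\mathbf C$ is not nested.
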